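\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\La}{\mathcal L_a}
\newcommand{\Ls}{\mathcal L_s}
\newcommand{\Pt}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
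\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\mux}{\mu_x}
\newcommand{\sx}{\mathsf x}
\newcommand{\sy}{\mathsf y}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\wick}[1]{{:}#1{:}}

\title[The hyperbolic $P(\Phi)_2$ model in large and infinite volume]{Volume-Uniform Hypercontractivity and Equilibration on the Plane for the Hyperbolic $P(\Phi)_2$ Model under a Log-Sobolev Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The hyperbolic $P(\Phi)_2$ model is the two-dimensional damped nonlinear wave equation driven by space-time white noise. Let $P$ have even degree at least four and positive leading coefficient. We prove that if the Gibbs measure on a periodic dyadic lattice satisfies a logarithmic Sobolev inequality (LSI) with constant $\rho\le1$, then the lattice dynamics is hypercontractive, and relative entropy decays, at rate $c\rho$. The constant $c$ depends on $P$ and the friction, but not on the lattice spacing or the volume. Conversely, hypercontractivity implies the LSI.

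When the LSI is uniform in the spacing and the volume, we deduce that the continuum equation on the whole plane converges to equilibrium exponentially fast in local total variation. This holds for every initial law whose local entropy relative to the free field grows subexponentially, and this class contains exactly one invariant law. The hypothesis holds for $\Phi^4_2$ throughout the high-temperature phase, by a theorem of Bauerschmidt and Dagallier, and for every $P$ at weak coupling. The main step is a dimension-free space-time LSI in which convexity of the potential is replaced by a local $L^1$ Hardy inequality for its negative curvature.
\end{abstract}

\maketitle

\section{Introduction}

Hypercontractivity entered analysis with Nelson's construction of the two-dimensional quartic field~\cite{Nelson}. Gross~\cite{Gross} showed that, for a reversible diffusion with invariant law $\mux$, it is equivalent to the logarithmic Sobolev inequality (LSI)
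\begin{equation}\label{eq:lsi}
\Ent_{\mux}(q):=\int q\log q\ud\mux\le\frac1{2\rho}\,I_x(q),\qquad I_x(q):=\int\frac{\abs{\nabla q}^2}{q}\ud\mux,
\end{equation}
for probability densities $q$. For spatially extended systems these properties are most useful when the constants do not depend on the volume. The entropy of a non-equilibrium state is typically proportional to the volume, while its $L^2$ distance to equilibrium is exponential in the volume. A uniform LSI can therefore be combined with a bound on the speed of propagation to prove ergodicity in infinite volume, as observed by Holley and Stroock~\cite{HS}. For the overdamped $\Phi^4_2$ dynamics this program is complete. Bauerschmidt and Dagallier~\cite{BD} proved the uniform LSI up to the critical point, and Bauerschmidt, Dagallier, and Weber~\cite{BDW} deduced convergence on the plane.

This paper carries out the same program for the underdamped dynamics, known as canonical stochastic quantization~\cite{RSS} or the hyperbolic $P(\Phi)_2$ model:
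\begin{equation}\label{eq:wave}
\partial_t^2u+\gamma\,\partial_tu+(1-\Delta)u+z\,\wick{P'(u)}=\sqrt{2\gamma}\,\partial_t\beta .
\end{equation}
Here $\gamma>0$ is the friction, $z>0$ is a coupling constant, $\partial_t\beta$ is space-time white noise, and the colons denote Wick ordering. Invariant Gibbs dynamics were constructed on the torus in~\cite{GKOT} and on the plane in~\cite{OTWZ}. Tolomeo~\cite{Tol23} proved ergodicity on the torus, and explained why the lack of smoothing obstructs the methods used for parabolic equations.

On a lattice of spacing $\eps$, equation \eqref{eq:wave} is an underdamped Langevin equation
\begin{equation}\label{eq:langevin}
\ud X_t=V_t\ud t,\qquad \ud V_t=-\nabla U(X_t)\ud t-\gamma V_t\ud t+\sqrt{2\gamma}\ud\beta_t,
\end{equation}
with invariant law $\mu=\mux\otimes\kappa$, where $\mux\propto\e^{-U}$ and $\kappa$ is the standard Gaussian measure. Only the velocity is damped, so convergence is a question of hypocoercivity~\cite{Villani,DMS}. Space-time Poincar\'e inequalities~\cite{AAMN,CLW} give dimension-free $L^2$ rates under a lower bound on $\nabla^2U$. For convex $U$, Lu~\cite{Lu} obtained sharp entropy decay by means of a Wasserstein corrector. Li and Lu~\cite{LL} strengthened this to a space-time LSI and derived hypercontractivity from it, and their paper is our starting point. They later allowed negative curvature smaller than the Talagrand constant of $\mux$~\cite{LLH}. These results do not survive the limit $\eps\to0$, because Wick ordering drives $\inf\nabla^2U$ to $-\infty$.

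Two recent works overcome this divergence. Li and Lu~\cite{LLP} prove entropy decay, uniformly in the spacing and the volume, for the weakly coupled lattice sine-Gordon model below the threshold $4\pi$. Their criterion concerns bounded interactions and needs a small two-sided Hessian bound along the Polchinski flow. Barashkov, Di Ges\`u, and Laarne~\cite{BDL} prove exponential $L^2$ convergence for $\Phi^4_2$ and sine-Gordon, uniformly in the volume whenever the LSI is. They point out that an $L^2$ theory is very restrictive in infinite volume, where distinct extended states are mutually singular, and they ask whether the Holley--Stroock method can be adapted to \eqref{eq:wave}. We show that it can.

\subsection*{Main results}
Throughout, $P$ is a real polynomial of degree $2n\ge4$ with positive leading coefficient, and $z\in(0,1]$. Since $P$ is arbitrary, the parameter $z$ matters only for statements about weak coupling. The lattice is periodic, with spacing $\eps\in\{1,\frac12,\frac14,\dots\}$ and integer side length $L$. We write $\La=v\cdot\nabla_x-\nabla U\cdot\nabla_v$, and $\Pt_t$ for the semigroup of \eqref{eq:langevin} acting on densities relative to $\mu$.

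\medskip
\noindent(1) \textbf{Space-time logarithmic Sobolev inequality.}
There is a constant $K\ge1$, depending only on $P$, with the following property. Suppose that $\mux$ satisfies \eqref{eq:lsi} with $\rho\in(0,1]$, and set
\begin{equation}\label{eq:constants}
T=\frac{9\sqrt K}{\rho},\qquad \lambda=\frac{\gamma\rho}{76\,(K+\gamma^2)} .
\end{equation}
Then every regular path of densities with $(\partial_t+\La)g=\nabla_v^*(gA)$ satisfies
\begin{equation}\label{eq:stlsi}
\sup_{0\le t\le T}\Ent_\mu(g_t)\le\frac{19}{\rho\,T}\int_0^T\!\!\int\bigl(K\abs{\nabla_v\log g_t}^2+\abs{A_t}^2\bigr)\,g_t\ud\mu\ud t .
\end{equation}
This is proved for an abstract class of potentials in Theorem~\ref{thm:stlsi}, and the hypothesis is verified for $P(\Phi)_2$ in Theorem~\ref{thm:lattice}.

The proof has three ingredients. First, the corrector of~\cite{Lu,LL} is the time derivative of $\frac12W_2^2(q_t\mux,\mux)$, where $q_t$ is the position marginal. We use instead the value of one step of the scheme of~\cite{JKO},
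\begin{equation}\label{eq:envelope}
\Psi(q)=\min_r\Bigl\{\Ent_{\mux}(r)+\frac K2W_2^2(q\mux,r\mux)\Bigr\},
\end{equation}
a nonlinear analogue of the resolvent in~\cite{DMS}. This tolerates negative curvature of order $K$.

Second, the remaining negative curvature comes from unit boxes in which the field is atypical. Estimating each box separately would leave an error proportional to the volume. We absorb the sum over boxes into the Jacobian term of the displacement convexity of entropy. That term grows only linearly in the Jacobian of the transport map. We therefore need a Hardy inequality that is of $L^1$ type and involves only derivatives near the given box. In $L^2$, the corresponding step of~\cite{BDL} uses Bochner's formula and the LSI. The idea of pairing the Jacobian term with an $L^1$ inequality appears in static problems in~\cite{BK,CE17}.

Third, we prove the Hardy inequality at every temperature, by a weighted energy estimate in the style of~\cite{DPD,MW} for a forced \emph{overdamped} dynamics.

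\medskip
\noindent(2) \textbf{Hypercontractivity, uniformly in the spacing and the volume.}
Under the same LSI hypothesis, for all $t\ge T$ and $p>1$,
\begin{equation}\label{eq:hyper}
\norm{\Pt_tf}_{L^{1+\e^{\lambda t}(p-1)}(\mu)}\le\norm f_{L^p(\mu)},
\qquad
\Ent_\mu(\Pt_th)\le\e^{-\lambda t}\Ent_\mu(h),
\end{equation}
for all $f\in L^p(\mu)$ and all probability densities $h$ (Theorems~\ref{thm:hyper} and~\ref{thm:lattice}). Proposition~\ref{prop:converse} is a converse, which shows that at fixed friction the time scale $\rho^{-1}$ cannot be improved. For the $\Phi^4_2$ model it follows that the dynamics is uniformly hypercontractive if and only if the susceptibility is bounded.

\medskip
\noindent(3) \textbf{Convergence to equilibrium on the plane.}
Suppose that one $\rho\in(0,1]$ works for all large $L$ and small $\eps$. This is the case for $\Phi^4_2$ in its whole high-temperature phase, and for every $P$ when $z$ is small (Corollary~\ref{cor:examples}). Then the periodic Gibbs measures converge to a limit $\mu_\infty$. Let $\nu$ be a law for $(u,\partial_tu)$ on $\RR^2$. Let $\cH_R(\nu)$, assumed finite, be its entropy on the disc $D_R$ relative to the free field with white noise velocity. Theorem~\ref{thm:plane} shows that the law $\nu_t$ of the solution of \eqref{eq:wave} satisfies, for $R\ge1$,
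\begin{equation}\label{eq:intro-plane}
\norm{\nu_t-\mu_\infty}_{\mathrm{TV}(D_R)}\le C\,(R+t)\bigl(1+\cH_{R+t}(\nu)\bigr)\,\e^{-\lambda t/n}.
\end{equation}
Moreover, $\mu_\infty$ is the unique invariant law with $\cH_R\le\e^{o(R)}$. Admissible initial laws include the free field, shifted by any deterministic data whose $H^1\times L^2$ norm on $D_R$ grows subexponentially.

\subsection*{Implications and discussion}
For the lattice model we obtain the chain
\[
\text{LSI \eqref{eq:lsi}}\ \Longrightarrow\ \text{space-time LSI \eqref{eq:stlsi}}\ \Longrightarrow\ \text{hypercontractivity}\ \Longrightarrow\ \text{LSI},
\]
with losses that depend only on $P$ and $\gamma$. Gross's equivalence thus holds for this degenerate, non-reversible dynamics. We do not claim a square-root acceleration, since $K\ge1$.

The difference from an $L^2$ estimate is already visible on the torus. The free field has entropy $O(L^2)$ relative to $\mu$ (Lemma~\ref{lem:partition}). Under a uniform LSI, \eqref{eq:hyper} therefore brings it close to equilibrium in total variation in time $O(\log L)$, uniformly in $\eps$.

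Unlike the parabolic result of~\cite{BDW}, estimate \eqref{eq:intro-plane} says nothing about initial laws that are locally singular with respect to the free field. Our argument needs finite local entropy at the start, because the wave flow does not smooth.

\section{Setting and preliminaries}\label{sec:setting}

In Sections~\ref{sec:setting}--\ref{sec:hyper}, $E$ is a finite-dimensional Euclidean space with an orthogonal decomposition $E=\bigoplus_BE_B$. We write $\xi_B$ for the component of $\xi$ in $E_B$, and $\nabla_Bf=(\nabla f)_B$. The potential $U$ is a polynomial of degree $2n$ with $\liminf_{\abs x\to\infty}\abs x^{-2n}U(x)>0$. This condition is used only qualitatively.

Let $\nabla_x^*=-\operatorname{div}_x+\nabla U\cdot{}$ and $\nabla_v^*=-\operatorname{div}_v+v\cdot{}$ be the adjoints of the gradients in $L^2(\mu)$, and let $\Ls=-\nabla_v^*\nabla_v$. Then $\Pt_t=\e^{t(-\La+\gamma\Ls)}$, and its adjoint $\Pt_t^*$ is the transition semigroup of \eqref{eq:langevin}. The two are conjugate under $v\mapsto-v$. Let $\Pi_v$ denote integration against $\kappa$. For a density $g$ with marginal $q=\Pi_vg$, the Gaussian LSI gives
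\begin{equation}\label{eq:gauss}
\Ent_v(g):=\Ent_\mu(g)-\Ent_{\mux}(q)\le\tfrac12I_v(g),\qquad I_v(g):=\int\abs{\nabla_v\log g}^2g\ud\mu .
\end{equation}

\begin{assumption}\label{ass:lsi}
The measure $\mux$ satisfies \eqref{eq:lsi} with a constant $\rho\in(0,1]$.
\end{assumption}

To state the substitute for convexity, put
\[
\cR(y,\xi)=\int_0^1\frac{1+s}2\,\nabla^2U(y+s\xi)[\xi,\xi]\ud s,\qquad
\Lambda(\xi)=\sqrt{1+\abs\xi^2}-1\le\min\bigl\{\abs\xi,\tfrac12\abs\xi^2\bigr\}.
\]

\begin{assumption}\label{ass:curv}
There are measurable functions $N_B\ge0$ on $E$, symmetric weights $w_{BB'}\ge0$ with $\sum_{B'}w_{BB'}\le1$, and $K_0\ge0$, such that
\begin{align}
\cR(y,\xi)&\ge-\sum_BN_B(y)\Lambda(\xi_B)\qquad\text{for all }y,\xi\in E,\label{eq:C1}\\
\int N_Bf\ud\mux&\le\frac18\sum_{B'}w_{BB'}\int\abs{\nabla_{B'}f}\ud\mux+K_0\int f\ud\mux\label{eq:C2}
\end{align}
for all $B$ and all $0\le f\in C_c^\infty(E)$. We set $K=4K_0+1$.
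\end{assumption}

By cutoff, mollification, and Fatou's lemma, \eqref{eq:C2} extends to all nonnegative $f\in C^1\cap L^1(\mux)$. Below, $\chi_R=\chi(\cdot/R)$ denotes a family of smooth cutoffs increasing to $1$.

Let $H=U+\abs v^2/2$. We call a smooth function on $[0,T]\times E\times E$ \emph{tame} if it and each of its derivatives is $O(\e^{\theta H})$ for every $\theta>0$. Tame functions form an algebra that contains the polynomials and is preserved by differentiation and by $\Pi_v$. They are bounded in every $L^p(\mu)$, $p<\infty$, uniformly in time. For such functions one may integrate by parts and differentiate under the integral sign.

\begin{definition}
A pair $(g,A)$ is a \emph{regular controlled path} if $g$ and $A$ are tame, each $g_t$ is a probability density relative to $\mu$, $g$ lies between two positive constants, and $(\partial_t+\La)g=\nabla_v^*(gA)$. We write $J_t=\int g_t\abs{A_t}^2\ud\mu$.
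\end{definition}

\begin{lemma}\label{lem:tame}
If $\varphi\in C_c^\infty(E\times E)$, then $\Pt_t\varphi$ and $\Pt_t^*\varphi$ are tame.
\end{lemma}

The proof is in Appendix~\ref{app:tame}. We also use the following form of Caffarelli's regularity theorem~\cite{Caf,CEF}. The Brenier map between two probability measures with positive, locally H\"older Lebesgue densities on all of $E$ is a $C^1$ diffeomorphism of $E$.

For a positive definite matrix $M$, let $\cF(M)=\tr(M-I)-\log\det M\ge0$. For positive definite $M_1,M_2$,
\begin{equation}\label{eq:young}
\tr\bigl[(M_1-I)(I-M_2)\bigr]\le\cF(M_1)+\cF(M_2),
\end{equation}
since the difference of the two sides is $\cF(M_1^{1/2}M_2M_1^{1/2})$.

Given positive $C^1$ densities $q,r$, let $S$ be the Brenier map from $r\mux$ to $q\mux$. We use the notation
\begin{equation}\label{eq:coupling}
Y\sim r\mux,\qquad X=S(Y),\qquad \xi=X-Y,\qquad M=\nabla S(Y).
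\end{equation}
The next lemma combines two instances of the above-tangent identity of~\cite{CE02}.

\begin{lemma}\label{lem:tangent}
Let $q,r$ be positive $C^1$ densities with finite entropy and finite Fisher information. Then
\begin{equation}\label{eq:tangent}
\EE\bigl[\nabla\log q(X)\cdot\xi-\cF(M^{-1})\bigr]
=\frac{\Ent_{\mux}(q)-\Ent_{\mux}(r)}2+\EE\Bigl[\frac{\nabla\log r(Y)\cdot\xi+\cF(M)}2+\cR(Y,\xi)\Bigr],
\end{equation}
and each term is integrable.
\end{lemma}

\begin{proof}
Since $\int\e^{U/2}\ud\mux<\infty$, finite entropy gives $X$ and $Y$ moments of order $2n$. Hence the terms involving $\nabla^2U$ are integrable. The change of variables formula reads
\begin{align*}
\log q(S(y))-\log r(y)&=U(S(y))-U(y)-\log\det\nabla S(y)\\
&=\nabla_x^*\xi+\cF(\nabla S)+\int_0^1(1-s)\nabla^2U(y+s\xi)[\xi,\xi]\ud s,
\end{align*}
with $\xi=S(y)-y$. Integrate against $\chi_Rr\mux$, integrate the first term by parts, and let $R\to\infty$. The error involving $\nabla\chi_R$ is $O(R^{-1}\EE\abs\xi)$, and the term $\cF$ converges monotonically. This gives
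\[
\Ent_{\mux}(q)-\Ent_{\mux}(r)=\EE\Bigl[\nabla\log r(Y)\cdot\xi+\cF(M)+\int_0^1(1-s)\nabla^2U(Y+s\xi)[\xi,\xi]\ud s\Bigr].
\]
Exchanging $q$ and $r$ gives
\[
\Ent_{\mux}(r)-\Ent_{\mux}(q)=\EE\Bigl[-\nabla\log q(X)\cdot\xi+\cF(M^{-1})+\int_0^1s\,\nabla^2U(Y+s\xi)[\xi,\xi]\ud s\Bigr].
\]
Add half of the first identity to the second.
\end{proof}

\begin{lemma}[Proximal density]\label{lem:prox}
Let $q$ be a smooth density lying between two positive constants. The minimum in \eqref{eq:envelope} is attained at a positive $C^1$ density $r$, and $\nabla\log r(Y)=K\xi$. Under Assumption~\ref{ass:lsi},
\begin{equation}\label{eq:gain}
\Ent_{\mux}(q)-\Ent_{\mux}(r)\ge\frac{\rho}{2K}\Ent_{\mux}(q).
\end{equation}
\end{lemma}

\begin{proof}
A minimizer exists by tightness and lower semicontinuity. Write $S=\nabla\phi$ with $\phi$ convex, and let $\Omega$ be the interior of $\{\phi<\infty\}$. This set carries $r\mux$. For $\zeta\in C_c^\infty(E;E)$, push $r\mux$ forward by $\mathrm{id}+\delta\zeta$. The entropy has derivative $\int r\,\nabla_x^*\zeta\ud\mux$ at $\delta=0$, and the squared distance to $q\mux$ is at most $\EE\abs{\xi-\delta\zeta(Y)}^2$. Minimality gives $\nabla r=Kr\,(S-\mathrm{id})$ in distributions, so $r\in W^{1,1}_{\rm loc}(E)$.

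It follows that $r=C\e^{K(\phi-\abs y^2/2)}\mathbf 1_\Omega$. On any ball $\phi$ is bounded below, so $\min\{r,\delta\}=\delta\mathbf 1_\Omega$ there for small $\delta$. Thus $\mathbf 1_\Omega\in W^{1,1}_{\rm loc}$, which forces $\Omega=E$. So $r$ is positive and locally Lipschitz. Then $S$ is $C^1$, and so is $r$.

Comparing with the competitor $q$ and applying \eqref{eq:lsi} to $r$, we get
\[
\Ent_{\mux}(q)-\Ent_{\mux}(r)\ge\frac K2\EE\abs\xi^2=\frac{I_x(r)}{2K}\ge\frac\rho K\Ent_{\mux}(r).
\]
The left side is therefore at least $\frac{\rho}{K+\rho}\Ent_{\mux}(q)$, and $\rho\le1\le K$.
\end{proof}

\section{Space-time logarithmic Sobolev inequality}

We first absorb the negative curvature. We then derive a second-order differential inequality for $\Psi$ along controlled paths, and finally integrate it in time.

\begin{lemma}[Absorption of the negative curvature]\label{lem:absorb}
Suppose that Assumption~\ref{ass:curv} holds. Let $q,r$ be as in Lemma~\ref{lem:tangent}, with $\nabla\log r(Y)=k\xi$ for some $k\ge0$. Then
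\begin{equation}\label{eq:absorb}
\EE\sum_BN_B(Y)\Lambda(\xi_B)\le\frac14\EE\,\cF(M)+\frac{k+K}8\,\EE\abs\xi^2 .
\end{equation}
\end{lemma}

\begin{proof}
View $\xi=S(y)-y$ as a function of $y$, and apply \eqref{eq:C2} to $f=r\Lambda(\xi_B)$. With $e_B=\xi_B/\sqrt{1+\abs{\xi_B}^2}$, we have
\[
\nabla f=r\,\bigl[k\Lambda(\xi_B)\,\xi+(M-I)e_B\bigr].
\]
Sum over $B$, and use $\sum w_{BB'}\abs{\xi_B}\abs{\xi_{B'}}\le\abs\xi^2$. This gives
\begin{equation}\label{eq:absorb1}
\EE\sum_BN_B(Y)\Lambda(\xi_B)\le\Bigl(\frac k8+\frac{K_0}2\Bigr)\EE\abs\xi^2+\frac18\,\EE\sum_{B,B'}w_{BB'}\bigl|\bigl((M-I)e_B\bigr)_{B'}\bigr| .
\end{equation}
We bound the last sum pointwise. Choose unit vectors $u_{BB'}\in E_{B'}$ such that each norm in it equals $u_{BB'}\cdot(M-I)e_B$. The sum is then $\tr[(M-I)G]$, where $G$ is the symmetric part of $\sum w_{BB'}\,e_B\otimes u_{BB'}$. For $\zeta\in E$,
\[
\abs{\zeta\cdot G\zeta}\le\sum w_{BB'}\abs{\zeta_B}\abs{\zeta_{B'}}\le\abs\zeta^2 .
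\]
The tensors $e_B\otimes u_{BB'}$ are mutually orthogonal, so also
\[
\tr G^2\le\sum w_{BB'}^2\abs{e_B}^2\le\abs\xi^2 .
\]
Since $-\tau-\log(1-\tau)\le\tau^2$ for $\abs\tau\le\frac12$, these bounds give $\cF(I-G/2)\le\abs\xi^2/4$. By \eqref{eq:young},
\[
\tr[(M-I)G]\le2\cF(M)+\tfrac12\abs\xi^2 .
\]
Insert this in \eqref{eq:absorb1} and note that $\frac1{16}+\frac{K_0}2\le\frac K8$.
\end{proof}

For a function $\psi$ of time, let $\overline D^2\psi(t)=\limsup_{s\to0}s^{-2}[\psi(t+s)+\psi(t-s)-2\psi(t)]$. Steps~1 and~2 of the next proof adapt the acceleration and stress estimates of~\cite{Lu,LL,LLH}.

\begin{proposition}[Controlled differential inequality]\label{prop:second}
Suppose that Assumptions~\ref{ass:lsi} and~\ref{ass:curv} hold. Let $(g,A)$ be a regular controlled path and $q_t=\Pi_vg_t$. Then $t\mapsto\Psi(q_t)$ is continuous on $[0,T]$, and for $0<t<T$,
\begin{equation}\label{eq:second}
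\overline D^2\Psi(q_t)\le-\frac\rho4\Ent_{\mux}(q_t)+2K\Ent_v(g_t)+J_t .
\end{equation}
\end{proposition}

\begin{proof}
Let $m_t(x)$ and $\Sigma_t(x)$ be the conditional mean and covariance of the velocity under $g_t\mu$, and put $a=\partial_tm+(m\cdot\nabla)m$. These functions are tame, and $m$ is bounded. Integrating the controlled equation against $1$ and $v$ gives
\begin{equation}\label{eq:moments}
\partial_tq=\nabla_x^*(qm),\qquad qa=-\nabla q+\nabla_x^*\bigl(q(\Sigma-I)\bigr)+\Pi_v(gA).
\end{equation}
In particular $t\mapsto q_t\mux$ is Lipschitz for $W_2$. By the triangle inequality $\sqrt\Psi$ is Lipschitz for $W_2$, which proves continuity. Fix $t$, let $r$ be the proximal density of $q=q_t$, and use the notation \eqref{eq:coupling}.

\smallskip
\noindent\emph{Step 1: an upper barrier.}
Let $X_s$ solve $\dot X_s=m_{t+s}(X_s)$ with $X_0=X$. Then $X_s\sim q_{t+s}\mux$ and $\ddot X_s=a_{t+s}(X_s)$. The latter is continuous in $s$ and bounded in $L^4$, hence continuous in $L^2$. Therefore
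\[
X_s=X+s\,m_t(X)+\tfrac12s^2a_t(X)+o(s^2)\quad\text{in }L^2 .
\]
We have $\Psi(q_{t+s})\le\Ent_{\mux}(r)+\frac K2\EE\abs{X_s-Y}^2$, with equality at $s=0$. Hence
\begin{equation}\label{eq:barrier}
\overline D^2\Psi(q_t)\le K\,\EE\bigl[\abs{m(X)}^2+\xi\cdot a(X)\bigr].
\end{equation}

\smallskip
\noindent\emph{Step 2: the stress term.}
As a function of $x$, the displacement $\xi=x-S^{-1}(x)$ has Jacobian $I-M^{-1}$. Integration by parts and \eqref{eq:young} give
\[
\int\chi_R\,\xi\cdot\nabla_x^*\bigl(q(\Sigma-I)\bigr)\ud\mux\le\EE\bigl[\cF(\Sigma(X))+\cF(M^{-1})\bigr]+O(R^{-1}).
\]
Among laws with given mean and covariance, the Gaussian minimizes the entropy relative to $\kappa$. Thus $\EE[\abs{m(X)}^2+\cF(\Sigma(X))]\le2\Ent_v(g_t)$. Let $R\to\infty$, and use \eqref{eq:moments} and Young's inequality for the control term:
\begin{equation}\label{eq:step2}
\EE\bigl[\abs m^2+\xi\cdot a\bigr]\le2\Ent_v(g_t)-\EE\bigl[\nabla\log q(X)\cdot\xi-\cF(M^{-1})\bigr]+\frac K4\EE\abs\xi^2+\frac{J_t}K .
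\end{equation}

\smallskip
\noindent\emph{Step 3: coercivity.}
Combine \eqref{eq:tangent}, \eqref{eq:C1}, Lemma~\ref{lem:absorb} with $k=K$, and \eqref{eq:gain}. We obtain
\[
\EE\bigl[\nabla\log q(X)\cdot\xi-\cF(M^{-1})\bigr]\ge\frac\rho{4K}\Ent_{\mux}(q)+\frac K4\EE\abs\xi^2 .
\]
Together with \eqref{eq:barrier} and \eqref{eq:step2}, this proves \eqref{eq:second}.
\end{proof}

\begin{theorem}[Space-time logarithmic Sobolev inequality]\label{thm:stlsi}
Suppose that Assumptions~\ref{ass:lsi} and~\ref{ass:curv} hold, and let $T=9\sqrt K/\rho$. Then every regular controlled path on $[0,T]$ satisfies \eqref{eq:stlsi}.
\end{theorem}

\begin{proof}
Let $b(t)$ be the right side of \eqref{eq:second}, which is continuous. Let $y''=b$ with $y(0)=y(T)=0$. For $\delta>0$, the function $\Psi(q_t)-y(t)+\delta t(T-t)$ has $\overline D^2<0$, so it has no interior minimum. It is nonnegative at the endpoints. Hence $y(t)\le\Psi(q_t)\le\Ent_{\mux}(q_t)$.

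Use the probability density $\omega(t)=\frac\pi{2T}\sin\frac{\pi t}T$. Since $\pi^2/T^2\le\rho/8$,
\[
\int_0^T\omega\,b\ud t=-\frac{\pi^2}{T^2}\int_0^T\omega\,y\ud t\ge-\frac\rho8\int_0^T\omega\,\Ent_{\mux}(q_t)\ud t .
\]
Rearranging and using \eqref{eq:gauss}, we find
\begin{equation}\label{eq:averaged}
\int_0^T\omega\,\Ent_\mu(g_t)\ud t\le\frac1\rho\int_0^T\omega\,\bigl(17K\Ent_v(g_t)+8J_t\bigr)\ud t\le\frac{9\pi}{2\rho T}\int_0^T\bigl(KI_v(g_t)+J_t\bigr)\ud t .
\end{equation}
On the other hand,
\[
\Bigl|\frac{\mathrm d}{\mathrm dt}\Ent_\mu(g_t)\Bigr|=\Bigl|\int A_t\cdot\nabla_vg_t\ud\mu\Bigr|\le\frac{KI_v(g_t)+J_t}{2\sqrt K}=\frac9{2\rho T}\bigl(KI_v(g_t)+J_t\bigr).
\]
The supremum of the entropy is at most its $\omega$-average plus its total variation, and $\frac92(\pi+1)<19$.
\end{proof}

\section{Hypocoercive hypercontractivity}\label{sec:hyper}

We pass from \eqref{eq:stlsi} to hypercontractivity by the forward/backward interpolation of Li and Lu~\cite[Sections~4--5]{LL}. The argument is theirs, and we include it to keep track of the constants.

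\begin{theorem}\label{thm:hyper}
Suppose that Assumptions~\ref{ass:lsi} and~\ref{ass:curv} hold, let $\gamma>0$, and define $T,\lambda$ by \eqref{eq:constants}. Then \eqref{eq:hyper} holds for all $t\ge T$ and $p>1$.
\end{theorem}

\begin{proof}
Put $\eta=\lambda T<1$ and $p_0=2/(1+\eta)$. Let $\varphi,\psi$ be smooth, positive, constant outside a compact set, and of norm one in $L^{p_0}(\mu)$. Define
\[
\varphi_t=\Pt_t\varphi,\qquad\psi_t=\Pt^*_{T-t}\psi,\qquad c_*=\int\varphi_t\psi_t\ud\mu,\qquad g_t=\frac{\varphi_t\psi_t}{c_*},\qquad A_t=\gamma\nabla_v\log\frac{\psi_t}{\varphi_t}.
\]
The number $c_*$ does not depend on $t$, and
\[
(\partial_t+\La)(\varphi_t\psi_t)=\gamma(\psi_t\Ls\varphi_t-\varphi_t\Ls\psi_t)=\nabla_v^*(\varphi_t\psi_tA_t).
\]
By Lemma~\ref{lem:tame}, $(g,A)$ is a regular controlled path. Let
\[
\mathcal D=\int_0^T\!\!\int\bigl(\abs{\nabla_v\log\varphi_t}^2+\abs{\nabla_v\log\psi_t}^2\bigr)g_t\ud\mu\ud t .
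\]
Theorem~\ref{thm:stlsi} and the parallelogram identity give
\begin{equation}\label{eq:endpoint}
\Ent_\mu(g_0)+\Ent_\mu(g_T)\le\frac{76(K+\gamma^2)}{\rho T}\,\mathcal D=\frac{\gamma\mathcal D}\eta .
\end{equation}
Integration by parts shows that
\[
\frac{\mathrm d}{\mathrm dt}\int g_t\log\varphi_t\ud\mu=-\gamma\int g_t\abs{\nabla_v\log\varphi_t}^2\ud\mu,\qquad
\frac{\mathrm d}{\mathrm dt}\int g_t\log\psi_t\ud\mu=\gamma\int g_t\abs{\nabla_v\log\psi_t}^2\ud\mu .
\]
Integrate in time and use $\log g_t=\log\varphi_t+\log\psi_t-\log c_*$:
\[
2\log c_*=2\int g_0\log\varphi\ud\mu+2\int g_T\log\psi\ud\mu-\Ent_\mu(g_0)-\Ent_\mu(g_T)-\gamma\mathcal D .
\]
By the Gibbs variational inequality, the two integrals are at most $\Ent_\mu(g_0)/p_0$ and $\Ent_\mu(g_T)/p_0$. As $2/p_0-1=\eta$, estimate \eqref{eq:endpoint} yields $c_*\le1$. By density and positivity, $\Pt_T$ is a contraction from $L^{p_0}$ to $L^{p_0'}$.

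Let $\alpha=\frac{1+\eta}{1-\eta}\ge\e^{2\eta}$. Interpolation with $L^1\to L^1$ gives contractions $L^p\to L^{\tilde p}$ with $1-1/\tilde p=\alpha(1-1/p)$ for $p\le p_0$. Interpolation with $L^\infty\to L^\infty$ gives $\tilde p=\alpha p$ for $p\ge p_0$. In both cases $\tilde p-1\ge\alpha(p-1)$. Iterating $\lfloor t/T\rfloor\ge t/(2T)$ times proves the first inequality in \eqref{eq:hyper}. Differentiating it at $p=1$ gives the second for bounded $h$. Truncation and lower semicontinuity give the general case.
\end{proof}

\begin{proposition}[Converse]\label{prop:converse}
Let $t>0$ and $\alpha>1$. If $\Pt_t$ is a contraction from $L^p(\mu)$ to $L^{1+\alpha(p-1)}(\mu)$ for all $p>1$, then $\mux$ satisfies the LSI with constant $\frac{2\gamma}t\tanh(\frac14\log\alpha)$.
\end{proposition}

\begin{proof}
Take $p=1+\alpha^{-1/2}$, so that the target exponent is $p'$. It suffices to consider smooth positive densities $q$ that are constant outside a compact set. Let $\mathbf P$ and $\mathbf Q$ be the stationary path laws on $[0,t]$ of \eqref{eq:langevin} with potentials $U$ and $U-\log q$. By Girsanov's theorem, the entropy of $\mathbf Q$ relative to $\mathbf P$ is $\Ent_{\mux}(q)+\frac t{4\gamma}I_x(q)$. By hypothesis, $\EE_{\mathbf P}[q(X_0)^{1/p}q(X_t)^{1/p}]\le1$. The Gibbs variational inequality gives
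\[
\frac2p\Ent_{\mux}(q)\le\Ent_{\mux}(q)+\frac t{4\gamma}I_x(q),
\]
and $2/p-1=\tanh(\frac14\log\alpha)$.
\end{proof}

\section{The lattice $P(\Phi)_2$ model}

Let $E$ be the space of real functions on the discrete torus $(\eps\ZZ/L\ZZ)^2$, with inner product $\int fg$, where $\int=\eps^2\sum_{\sx}$. Gradients and Brownian motions on $E$ refer to this inner product. Let $\Delta_\eps$ be the nearest-neighbor Laplacian, $G_\eps$ the Green function of $1-\Delta_\eps$ on $\eps\ZZ^2$, and $c_\eps=G_\eps(0)$. Wick powers are the Hermite polynomials $\wick{\phi^k}=\He_k(\phi;c_\eps)$. The potential is
\[
U(\phi)=\frac12\int\phi\,(1-\Delta_\eps)\phi+\mathcal V(\phi),\qquad\mathcal V(\phi)=z\int\wick{P(\phi)} .
\]
We split the torus into $L^2$ unit boxes $B$, and let $E_B$ be the space of functions supported in $B$. In this section, constants may depend on $P$ but never on $\eps$, $L$, $B$, or $z\in(0,1]$. For any polynomial $Q$,
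\begin{equation}\label{eq:binomial}
\wick{Q(Z+\psi)}=Q(\psi)+\sum_{k\ge1}\frac1{k!}\,Q^{(k)}(\psi)\,\wick{Z^k}.
\end{equation}

\subsection{Estimates in a unit box}
Norms in this subsection are taken on $B$, and $\nabla_\eps$ is the difference quotient along the edges of the square $B$. The discrete Sobolev inequalities $\norm u_p\le C_p\norm u_{H^1}$ and the Leibniz rule give
\begin{equation}\label{eq:product}
\norm{u_1\cdots u_l}_{W^{1,1}}\le C_l\,\norm{u_1}_{H^1}\cdots\norm{u_l}_{H^1}.
\end{equation}
For $\eps\le2^{-j}\le1$, let $\mathsf A_j$ average over the dyadic subsquares of $B$ of side $2^{-j}$. With $\sigma=1/(64n^2)$, set
\[
[F]=\max_j2^{-\sigma j}\norm{\mathsf A_jF}_\infty,\qquad\Xi_B(Z)=1+\max_{1\le k\le2n}[\wick{Z^k}].
\]
We have $\int_BFu=\int_B\mathsf A_0F\,\mathsf A_0u+\sum_{j\ge1}\int_B\mathsf A_jF\,(\mathsf A_j-\mathsf A_{j-1})u$. The $L^1$ Poincar\'e inequality bounds $\norm{(\mathsf A_j-\mathsf A_{j-1})u}_1$ by $C\min\{\norm u_1,2^{-j}\norm{\nabla_\eps u}_1\}$. Summing over $j$ gives
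\begin{equation}\label{eq:duality}
\Bigl|\int_BFu\Bigr|\le C\,[F]\,\norm u_1^{1-\sigma}\norm u_{W^{1,1}}^\sigma .
\end{equation}

\begin{lemma}\label{lem:gaussian}
If $Z$ is the lattice free field, with covariance $(1-\Delta_\eps)^{-1}$, then $\EE\,\Xi_B(Z)^p\le C_p$ for all $p<\infty$.
\end{lemma}

\begin{proof}
The covariance of $Z$ is the periodization of $G_\eps$, and we have the standard bound
\[
0\le G_\eps(\sx)\le C\Bigl(1+\log_+\frac1{\abs\sx\vee\eps}\Bigr)\e^{-c\abs\sx}.
\]
So $Z(\sx)$ has variance $c_\eps+O(1)$, and $\wick{Z^k}$ is a bounded linear combination of exact Wick powers. Its average over a square of side $2^{-j}$ therefore has $L^2$ norm at most $C(1+j)^{k/2}$. By Gaussian hypercontractivity, the same holds in $L^p$. Thus $\EE[\wick{Z^k}]^p\le C_p\sum_j4^j2^{-\sigma jp}(1+j)^{kp/2}$, which is finite for $p>2/\sigma$.
\end{proof}

The next two lemmas are deterministic. In them $Z,\psi,\xi$ are arbitrary functions on $B$, and $\Xi=\Xi_B(Z)$.

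\begin{lemma}\label{lem:box}
\textup{(i)} If $Q=P$ or $Q=P''$, and $d=\deg Q$, then
\[
\frac12\norm{\nabla_\eps\xi}_2^2+\int_B\wick{Q(Z+\psi)}\,\xi^2\ge c\int_B\psi^d\xi^2-C\,\Xi^{4n}(1+\norm\psi_{H^1})^{1/8}\norm\xi_2^2 .
\]
\textup{(ii)} If $\e^{-1}\le\omega\le1$ and $\abs{\nabla_\eps\omega}\le1$ on $B$, then
\[
\int_B\omega\,\psi\,\wick{P'(Z+\psi)}\ge-\frac1{24}\norm\psi_{H^1}^2-C\,\Xi^{4n}.
\]
\end{lemma}

\begin{proof}
(i) In \eqref{eq:binomial}, the first term satisfies $Q(\psi)\ge2c\psi^d-C$. The other terms are multiples of $\wick{Z^k}\psi^l$ with $l\le d-1$. Let $\Theta=\int_B(1+\psi^d)\xi^2+\norm{\nabla_\eps\xi}_2^2$. H\"older's inequality and \eqref{eq:product} give
\[
\norm{\psi^l\xi^2}_1\le\Theta^{1-1/d}\norm\xi_2^{2/d},\qquad\norm{\psi^l\xi^2}_{W^{1,1}}\le C(1+\norm\psi_{H^1})^d\,\Theta .
\]
With $\theta=(1-\sigma)/d$, estimate \eqref{eq:duality} and Young's inequality yield, for any $\delta>0$,
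\[
\Bigl|\int_B\wick{Z^k}\psi^l\xi^2\Bigr|\le C\,\Xi\,(1+\norm\psi_{H^1})^{d\sigma}\,\Theta^{1-\theta}\norm\xi_2^{2\theta}
\le\delta\Theta+C_\delta\,\Xi^{1/\theta}(1+\norm\psi_{H^1})^{d\sigma/\theta}\norm\xi_2^2 .
\]
Here $1/\theta\le4n$ and $d\sigma/\theta\le1/8$. Taking $\delta$ small proves (i).

(ii) Now $\psi P'(\psi)\ge c\psi^{2n}-C$, and the other terms are multiples of $\wick{Z^k}\psi^l$ with $l\le2n-1$. Let $\Theta=1+\int_B\psi^{2n}+\norm\psi_{H^1}^2$. Then $\norm{\omega\psi^l}_1\le\Theta^{1-1/(2n)}$ and $\norm{\omega\psi^l}_{W^{1,1}}\le C\Theta^n$. By \eqref{eq:duality}, each term contributes at most $C\,\Xi\,\Theta^{1-1/(4n)}\le\delta\Theta+C_\delta\Xi^{4n}$.
\end{proof}

Define
\[
\cR_B(y,\xi)=\int_0^1\frac{1+s}2\Bigl(\norm{\nabla_\eps\xi}_2^2+\int_B\wick{P''(y+s\xi)}\,\xi^2\Bigr)\ud s,
\qquad
N_B(y)=\sup_{0\ne\xi\in E_B}\frac{\cR_B(y,\xi)_-}{\Lambda(\xi)} .
\]
The function $N_B$ is lower semicontinuous. Dropping the edges between boxes from $\nabla^2U$, and using $z\le1$, we get
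\begin{equation}\label{eq:curvlattice}
\cR(y,\xi)\ge\frac34\abs\xi^2-z\sum_BN_B(y)\Lambda(\xi_B).
\end{equation}
In particular \eqref{eq:C1} holds.

\begin{lemma}\label{lem:NB}
We have $N_B(Z+\psi)^2\le\norm\psi_{H^1}+C\,\Xi^{32n}$.
\end{lemma}

\begin{proof}
Write $a=\norm\xi_2$, $h=\norm{\nabla_\eps\xi}_2$, and $\Gamma=\Xi^{4n}(1+\norm\psi_{H^1})^{1/8}\ge1$. Apply Lemma~\ref{lem:box}(i) with $Q=P''$ and with $\psi+s\xi$ in place of $\psi$. By equivalence of norms on affine functions of $s$, we have $\int_0^1(\psi+s\xi)^{2n-2}\ud s\ge c\,\xi^{2n-2}$. Since $\int_B\xi^{2n}\ge a^{2n}$, we obtain
\[
\cR_B(Z+\psi,\xi)\ge c\,(h^2+a^{2n})-C\,\Gamma\,(1+a+h)^{1/4}a^2 .
\]
If $a\le1$, the last term is at most $C\Gamma(2+h)a^2\le ch^2+C\Gamma^2a^2$. If $a\ge1$, then $a^{2n}\ge a^4$ and $(1+a+h)^{1/4}a^2\le Ca^{1/2}(h^2+a^4)^{1/2}$. The last term is then at most $c(h^2+a^4)+C\Gamma^2a$. As $\Lambda(\xi)\ge c\min\{a,a^2\}$, it follows that $N_B\le C\Gamma^2$. Hence $N_B^2\le C\,\Xi^{16n}(1+\norm\psi_{H^1})^{1/2}$, and Young's inequality concludes the proof.
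\end{proof}

\subsection{The local Hardy inequality}
Let $\dist$ be the $\ell^1$ distance on the torus and $\sx_B$ the lower left corner of $B$. Put $w_{BB'}=c_0\exp(-\frac14\dist(\sx_B,\sx_{B'}))$. The absolute constant $c_0>0$ is chosen so that $\sum_{B'}w_{BB'}\le1$ for every $L$.

\begin{proposition}\label{prop:hardy}
Let $\Phi\ge0$ be a measurable function on $E$ such that
\begin{equation}\label{eq:Phi}
\Phi(Z+\psi)\le\norm\psi_{H^1(B)}+C_1\,\Xi_B(Z)^{C_1}\qquad\text{for all }Z,\psi\in E .
\end{equation}
There is $C=C(P,C_1)$ such that every smooth $f\ge0$ that is constant outside a compact set satisfies
\[
\int\Phi f\ud\mux\le C\int f\ud\mux+C\sum_{B'}w_{BB'}\int\abs{\nabla_{B'}f}\ud\mux .
\]
\end{proposition}

\begin{proof}
By adding a small constant and normalizing, we may assume that $f$ is a positive probability density. Let $b=\nabla\log f$. With one Brownian motion $\beta$, consider
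\[
\ud\phi=(-\nabla U+b)(\phi)\ud t+\sqrt2\ud\beta,\qquad\ud Z=-(1-\Delta_\eps)Z\ud t+\sqrt2\ud\beta .
\]
Start these processes from $f\mux$ and from the free field. Each keeps its initial law, and $\psi=\phi-Z$ solves
\begin{equation}\label{eq:psi}
\partial_t\psi=-(1-\Delta_\eps)\psi-z\,\wick{P'(Z+\psi)}+b(\phi).
\end{equation}
Set
\[
\omega(\sx)=\e^{-\dist(\sx,\sx_B)/2},\qquad\omega_{B'}=\max_{B'}\omega,\qquad\cN^2=\sum_{B'}\omega_{B'}\norm\psi_{H^1(B')}^2 .
\]
On $B'$, the weight $\omega/\omega_{B'}$ satisfies the hypotheses of Lemma~\ref{lem:box}(ii). Also $\omega_{B'}^{1/2}\le Cw_{BB'}$.

For an edge $\{\sx,\sy\}$, let $\bar\omega=\frac12(\omega_\sx+\omega_\sy)$. Then $\abs{\omega_\sx-\omega_\sy}\le\eps\bar\omega/2$, and hence
\[
(\omega_\sx\psi_\sx-\omega_\sy\psi_\sy)(\psi_\sx-\psi_\sy)\ge\frac{\bar\omega}2(\psi_\sx-\psi_\sy)^2-\frac{\eps^2\bar\omega}{16}(\psi_\sx^2+\psi_\sy^2).
\]
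Sum over the edges and use $\bar\omega\le2\min\{\omega_\sx,\omega_\sy\}$. This gives $\int\omega\psi(1-\Delta_\eps)\psi\ge\cN^2/(2\e)\ge\cN^2/6$. Testing \eqref{eq:psi} against $\omega\psi$ and applying Lemma~\ref{lem:box}(ii) in each box, we get
\[
\frac12\frac{\mathrm d}{\mathrm dt}\int\omega\psi^2\le-\frac{\cN^2}8+C\sum_{B'}\omega_{B'}\Xi_{B'}(Z)^{4n}+\Bigl(\int\omega\psi^2\Bigr)^{1/2}\sum_{B'}\omega_{B'}^{1/2}\abs{b(\phi)_{B'}} .
\]
To obtain an estimate that is linear in $b$, we differentiate $\mathcal E=(1+\int\omega\psi^2)^{1/2}$ instead of its square. Since $1\le\mathcal E\le1+\cN$ and $\cN^2/(1+\cN)\ge\cN-1$,
\[
\frac{\mathrm d\mathcal E}{\mathrm dt}\le-\frac{\cN-1}8+C\sum_{B'}\omega_{B'}\Xi_{B'}(Z)^{4n}+C\sum_{B'}w_{BB'}\abs{b(\phi)_{B'}} .
\]
Take expectations and average over $[0,t]$. By Lemma~\ref{lem:gaussian},
\[
\limsup_{t\to\infty}\frac1t\int_0^t\EE\,\cN_s\ud s\le C+C\sum_{B'}w_{BB'}\int\abs{\nabla_{B'}f}\ud\mux .
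\]
Finally, $\omega_B=1$, so \eqref{eq:Phi} gives $\int\Phi f\ud\mux=\EE\,\Phi(\phi_s)\le\EE\,\cN_s+C$ for every $s$.
\end{proof}

\subsection{Uniform estimates}

\begin{theorem}[Volume-uniform hypercontractivity]\label{thm:lattice}
There is $K\ge1$, depending only on $P$, such that Assumption~\ref{ass:curv} holds with this $K$ for every dyadic $\eps$, every integer $L\ge1$, and every $z\in(0,1]$. Consequently, if $\mux$ satisfies the LSI with constant $\rho\in(0,1]$, then \eqref{eq:stlsi} holds for all regular controlled paths, and \eqref{eq:hyper} holds for all $\gamma>0$, $t\ge T$, and $p>1$.
\end{theorem}

\begin{proof}
Condition \eqref{eq:C1} follows from \eqref{eq:curvlattice}. By Lemma~\ref{lem:NB}, Proposition~\ref{prop:hardy} applies to $\Phi=N_B^2$. Since $N_B\le\delta N_B^2+\delta^{-1}$, a small $\delta=\delta(P)$ gives \eqref{eq:C2}. Now apply Theorems~\ref{thm:stlsi} and~\ref{thm:hyper}.
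\end{proof}

The results on the plane need the following hypothesis.

\begin{assumption}[Uniform LSI]\label{ass:uniform}
There are $\rho\in(0,1]$ and $L_0$ such that, for each integer $L\ge L_0$, the lattice measure $\mux$ satisfies \eqref{eq:lsi} for all sufficiently small dyadic $\eps$.
\end{assumption}

\begin{corollary}\label{cor:examples}
\textup{(i)} Let $P(\phi)=a_4\phi^4+a_2\phi^2$ with $a_4>0$ and $a_2\in\RR$, and let $\chi_{\eps,L}=\eps^2\sum_\sx\int\phi(0)\phi(\sx)\ud\mux$ be the susceptibility. Assumption~\ref{ass:uniform} holds if and only if
\[
\limsup_{L\to\infty}\limsup_{\eps\to0}\chi_{\eps,L}<\infty .
\]
\textup{(ii)} For any $P$, Assumption~\ref{ass:uniform} holds with $\rho=\frac12$ if $z\le\min\{1,2/K\}$.
\end{corollary}

\begin{proof}
(i) By~\cite[Theorem~1.1]{BD}, the LSI constant is bounded below, uniformly in $\eps$ and $L$, in terms of the coupling, the renormalized mass, and an upper bound on $\chi_{\eps,L}$. The counterterm in~\cite{BD} differs from ours by a bounded amount depending on $\eps$ and $L$, which does not affect the conclusion. Indeed, the bound of~\cite[Theorem~2.6]{BD} is monotone in the susceptibilities $\chi_t$ of the measures with additional mass $1/t$. By Griffiths' second inequality, $\chi_t\le\chi_{\eps,L}$. By the same inequality, $\chi_t$ is at most its value at any fixed smaller mass, and there the small-$t$ estimate~\cite[Proposition~4.1]{BD} applies. Conversely, the LSI implies the Poincar\'e inequality, which gives $\chi_{\eps,L}\le1/\rho$.

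(ii) Apply Lemmas~\ref{lem:tangent} and~\ref{lem:absorb} with $r=1$ and $k=0$, together with \eqref{eq:curvlattice}. They give
\[
\frac12\Ent_{\mux}(q)\le\EE[\nabla\log q(X)\cdot\xi]-\Bigl(\frac34-\frac{zK}8\Bigr)\EE\abs\xi^2\le\frac12I_x(q).\qedhere
\]
\end{proof}

We also need the classical bounds on the partition function, which follow quickly from the above.

\begin{lemma}\label{lem:partition}
Let $Z$ be the lattice free field and $\cZ=\EE\,\e^{-\mathcal V(Z)}$. Then $\norm{\mathcal V(Z)}_{L^2}+\abs{\log\cZ}\le CL^2$, and $\EE\,\e^{-p\mathcal V(Z)}\le\e^{C_pL^2}$ for $p\ge1$.
\end{lemma}

\begin{proof}
The bound on $\mathcal V(Z)$ follows from Lemma~\ref{lem:gaussian}, and Jensen's inequality gives $\log\cZ\ge-CL^2$. The entropy of $\mux$ relative to the free field is nonnegative, so $\log\cZ\le-\int\mathcal V\ud\mux$. By Lemma~\ref{lem:box}(i) with $Q=P$ and $\xi=1$, the function $(\int_B\wick{P})_-$ satisfies \eqref{eq:Phi}. Proposition~\ref{prop:hardy} with $f=1$ gives $\log\cZ\le CL^2$. For the last claim, replace $P$ by $pP$.
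\end{proof}

\section{Convergence to equilibrium on the plane}

We view distributions on $(\RR/L\ZZ)^2$ as periodic distributions on $\RR^2$, and write $D_R$ for the open disc of radius $R$ centered at the origin. For $L\le\infty$, let $\mu_L^0$ be the law of $(u,v)$, where $u$ is the free field of covariance $(1-\Delta)^{-1}$ and $v$ is an independent white noise. Both are $L$-periodic if $L<\infty$.

Fix a smooth compactly supported mollifier, and let $\eta_j$ be its rescaling to length $2^{-j}$. Let $c^j$ be the variance of $(\eta_j*u)(0)$ under $\mu^0_\infty$, and set
\begin{equation}\label{eq:wickcont}
\wick{u^k}=\lim_{j\to\infty}\He_k(\eta_j*u;c^j).
\end{equation}
For $L<\infty$, the Gibbs measure is $\mu_L=\cZ^{-1}\e^{-\mathcal V}\mu_L^0$, where $\mathcal V=z\int_{[0,L)^2}\wick{P(u)}$. We call a law $\nu$ \emph{locally regular} if its restriction to each $D_R$ is absolutely continuous with respect to that of $\mu_\infty^0$. The relative entropy of these restrictions is denoted by $\cH_R(\nu)$.

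\begin{definition}
Let a datum and a continuous distribution-valued path $\beta$ be given. A \emph{solution} of \eqref{eq:wave} is a continuous path $(u,\partial_tu)$ of distributions on $\RR^2$ with two properties. For $k<2n$, the limits \eqref{eq:wickcont} exist in $L^1_{\rm loc}([0,\infty);W^{-s,4}_{\rm loc})$, where $s=1/(8n)$. With these limits, the time-integrated form of \eqref{eq:wave} holds in distributions.
\end{definition}

From now on $\beta$ is a cylindrical Brownian motion independent of the datum. The next proposition collects what we need about the continuum equation. It is in the spirit of~\cite{GKOT,Tol21,OTWZ,BL,BDL}, and is proved in Appendix~\ref{app:continuum} in the form used here.

\begin{proposition}\label{prop:continuum}
There is $L_1$ such that the following hold.
\begin{enumerate}
\item[(i)] For $L\ge L_1$, the restrictions of $\mu_L^0$ and $\mu_\infty^0$ to $D_{L/8}$ are equivalent. Each has a density of $L^2$ norm at most $2$ with respect to the other.
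\item[(ii)] Two solutions whose data and noises agree on $D_R$ agree on $D_{R-t}$ at each time $t<R$.
\item[(iii)] For integer $L$, the bounds of Lemma~\ref{lem:partition} hold in the continuum. Along a subsequence $\eps\to0$, the stationary lattice dynamics converges in law to a periodic solution whose law at each time is $\mu_L$.
\item[(iv)] On the plane, for every locally regular initial law, there is almost surely a unique global solution. Let $f$ be a bounded function of the fields in $D_R$, and let $L\ge\max\{L_1,8(R+t)\}$. Then the transition operators of the plane and of the torus give almost everywhere the same function $\Pt_t^*f$, which depends only on the datum in $D_{R+t}$.
\end{enumerate}
\end{proposition}

\begin{theorem}[Convergence on the plane]\label{thm:plane}
Suppose that Assumption~\ref{ass:uniform} holds. Let $\gamma>0$, and define $T,\lambda$ by \eqref{eq:constants} with $K$ from Theorem~\ref{thm:lattice}. Then $\mu_L$ converges, in total variation on each disc, to a law $\mu_\infty$ as the integer $L$ tends to infinity. There is $C=C(P,\gamma,\rho,L_0)$ such that the following hold for $R\ge1$.
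\begin{enumerate}
\item[(i)] Let $\nu$ be locally regular, and let $f$ be a measurable function of the fields in $D_R$ with $\abs f\le1$. For all $t\ge0$,
\begin{equation}\label{eq:plane}
\int\bigl|\Pt_t^*f-\mu_\infty(f)\bigr|\ud\nu\le C\,(R+t)\bigl(1+\cH_{R+t}(\nu)\bigr)\,\e^{-\lambda t/n}.
\end{equation}
In particular, \eqref{eq:intro-plane} holds.
\item[(ii)] The law $\mu_\infty$ is invariant for \eqref{eq:wave}, and \eqref{eq:hyper} holds with $\mu=\mu_\infty$ for $t\ge T$.
\item[(iii)] We have $\cH_R(\mu_\infty)\le CR^2$, and $\mu_\infty$ is the only invariant law with $\cH_R\le\e^{o(R)}$ as $R\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that, for $L\ge\max\{L_0,L_1,8(R+t)\}$,
\begin{equation}\label{eq:finiteL}
\int\bigl|\Pt_t^*f-\mu_L(f)\bigr|\ud\nu\le CL\,\bigl(1+\cH_{R+t}(\nu)\bigr)\,\e^{-\lambda t/n}.
\end{equation}
By enlarging $C$, we may assume $t\ge T$. Write $F=\Pt_t^*f-\mu_L(f)$.

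\smallskip
\noindent\emph{Step 1: concentration under $\mu_L$.}
By duality, the first inequality in \eqref{eq:hyper} is a bound on stationary two-time correlations. For bounded continuous observables this bound passes to the limit $\eps\to0$, by Theorem~\ref{thm:lattice} and Proposition~\ref{prop:continuum}(iii). Hence both inequalities in \eqref{eq:hyper} hold for $\mu_L$. By Pinsker's inequality, every density $h$ satisfies
\[
\Bigl|\int Fh\ud\mu_L\Bigr|\le\bigl(2\e^{-\lambda t}\Ent_{\mu_L}(h)\bigr)^{1/2}.
\]
The Gibbs variational principle gives $\int\e^{\tau F}\ud\mu_L\le\exp(\tau^2\e^{-\lambda t}/2)$ for all real $\tau$. Average over a centered Gaussian $\tau$ of variance $\e^{\lambda t}/2$. We obtain
\[
\int\e^{\Upsilon}\ud\mu_L\le\sqrt2,\qquad\Upsilon:=\tfrac14\e^{\lambda t}F^2 .
\]

\smallskip
\noindent\emph{Step 2: change of measure.}
Write $\mu_L=\e^{-\ell}\mu_L^0$ with $\ell=\mathcal V+\log\cZ$. Under $\mu_L^0$, this is a Gaussian polynomial of degree $2n$ with $L^2$ norm at most $CL^2$. Gaussian hypercontractivity and $L^{2/n}\le L$ give $\int\exp(c\abs\ell^{1/n}/L)\ud\mu_L^0\le2$. Step~1 gives $\int\e^{(\Upsilon-\ell)_+}\ud\mu_L^0\le1+\sqrt2$. Moreover,
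\[
\Upsilon^{1/n}\le1+(\Upsilon-\ell)_++\abs\ell^{1/n}.
\]
By the Cauchy--Schwarz inequality, $\int\exp(c\Upsilon^{1/n}/L)\ud\mu_L^0\le C$ for a smaller $c>0$. The function $\Upsilon$ depends only on the fields in $D_{R+t}\subset D_{L/8}$. By Proposition~\ref{prop:continuum}(i), the same bound holds under $\mu_\infty^0$ after halving $c$. The Gibbs variational inequality on $D_{R+t}$ now yields
\[
\int\Upsilon^{1/n}\ud\nu\le CL\bigl(1+\cH_{R+t}(\nu)\bigr).
\]
Since $\abs F\le2$ and $n\ge2$, we have $\abs F\le2\e^{-\lambda t/n}\Upsilon^{1/n}$. This proves \eqref{eq:finiteL}.

\smallskip
\noindent\emph{Step 3: the infinite-volume limit.}
Let $L\ge\max\{L_0,L_1,8R\}$. Apply \eqref{eq:finiteL} with $\nu=\mu_\infty^0$ and $t=L/8-R$ to the side lengths $L$ and $L+1$. The function $\Pt_t^*f$ is the same for both, so
\[
\abs{\mu_L(f)-\mu_{L+1}(f)}\le CL\,\e^{-\lambda(L/8-R)/n}.
\]
Thus the restrictions of $\mu_L$ to each disc converge in total variation. The limits are consistent and define a locally regular law $\mu_\infty$, with
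\begin{equation}\label{eq:thermo}
\abs{\mu_L(f)-\mu_\infty(f)}\le CL\,\e^{-\lambda(L/8-R)/n}.
\end{equation}
Taking the smallest admissible $L$ in \eqref{eq:finiteL} and adding \eqref{eq:thermo} proves (i).

Invariance and the two-time correlation bound can be tested on bounded local functions. By Proposition~\ref{prop:continuum}(iv), they pass from $\mu_L$ to $\mu_\infty$. This proves (ii).

\smallskip
\noindent\emph{Step 4: uniqueness.}
Let $h$ be the density of $\mu_\infty$ relative to $\mu_\infty^0$ on $D_R$. The event $\{\log h>\tau\}$ has $\mu^0_\infty$-probability at most $\e^{-\tau}$. For $L\ge\max\{L_0,L_1,16R\}$, estimate \eqref{eq:thermo}, Proposition~\ref{prop:continuum}(i) and (iii), and two applications of the Cauchy--Schwarz inequality give
\[
\mu_\infty(\log h>\tau)\le\e^{CL^2-\tau/4}+C\e^{-cL}.
\]
For $\tau\ge CR^2$ we may take $L$ close to a small multiple of $\sqrt\tau$, which gives the bound $C\e^{-c\sqrt\tau}$. Integrating in $\tau$ shows that $\cH_R(\mu_\infty)\le CR^2$. Finally, if $\nu$ is invariant and $\cH_R(\nu)\le\e^{o(R)}$, then letting $t\to\infty$ in \eqref{eq:plane} gives $\nu(f)=\mu_\infty(f)$ for all bounded local $f$.
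\end{proof}

Estimate \eqref{eq:plane} also concerns individual initial data. If $\cH_R(\nu)\le\e^{o(R)}$ and $f$ is bounded and local, the Borel--Cantelli lemma shows that $\Pt_t^*f\to\mu_\infty(f)$ exponentially fast along integer times, for $\nu$-almost every datum.

\appendix

\section{Regularity of the lattice semigroup}\label{app:tame}

\begin{proof}[Proof of Lemma~\ref{lem:tame}]
Constants in this proof may depend on $U$, $E$, $\gamma$, and $T$. By the symmetry $v\mapsto-v$, it suffices to treat $\Pt_t^*$. We may assume $U\ge1$, so that $\abs{\nabla U}\le CU$.

With $\tilde V=V-\sqrt{2\gamma}\beta$, equation \eqref{eq:langevin} becomes a random ordinary differential equation. Along it, $\frac{\mathrm d}{\mathrm dt}H(X,\tilde V)\le C(1+\abs\beta^2)H(X,\tilde V)$. Hence the flow is global and smooth in the initial point. All derivatives of the drift of order at least one are $O(1+\abs x^{2n-2})=o(H)$. By Gronwall's lemma and Jensen's inequality, every power of every derivative of the flow is bounded, for each $\theta\in(0,1)$, by
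\[
C\exp\Bigl(C\int_0^T\abs{X_s}^{2n-2}\ud s\Bigr)\le\frac{C_\theta}T\int_0^T\e^{\theta H(X_s,V_s)}\ud s .
\]
Since $(\La+\gamma\Ls)\e^{\theta H}\le\gamma\theta\dim(E)\,\e^{\theta H}$, the expectation of the right side is at most $C_\theta\e^{\theta H(x,v)}$. We may therefore differentiate $\Pt_t^*\varphi=\EE\,\varphi(X_t,V_t)$ under the expectation, and the derivatives in $(x,v)$ have the required bounds. For time derivatives, use $\partial_t^k\Pt_t^*\varphi=\Pt_t^*(\La+\gamma\Ls)^k\varphi$.
\end{proof}

\section{The continuum dynamics}\label{app:continuum}

\begin{proof}[Proof of Proposition~\ref{prop:continuum}]
(i) The velocities have the same law on $D_{L/8}$, so we consider the field. Let $G$ be the Green function of $1-\Delta$ on $\RR^2$. Let $\chi$ be a smooth cutoff equal to $1$ on $D_{L/8}$ and supported in $D_{L/4}$. On $D_{L/8}$ the periodic covariance agrees with $G+G'$, where
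\[
G'(\sx,\sy)=\chi(\sx)\chi(\sy)\sum_{k\in\ZZ^2\setminus\{0\}}G(\sx-\sy+kL).
\]
This kernel and its derivatives are $O(\e^{-cL})$. Hence $(1-\Delta)^{1/2}G'(1-\Delta)^{1/2}$ tends to zero in Hilbert--Schmidt norm. Diagonalizing this operator shows that, for large $L$, the Gaussian measures with covariances $G$ and $G+G'$ are equivalent, and that both densities tend to $1$ in $L^2$. Restriction to $D_{L/8}$ does not increase their $L^2$ norms.

\smallskip
(ii) For $1\le l<2n$ we have $H^{1-s}(\RR^2)\subset W^{s,4l}(\RR^2)$. The fractional Leibniz rule and duality then give
\begin{equation}\label{eq:productcont}
\norm{F\psi_1\cdots\psi_l}_{H^{-s}}\le C\norm F_{W^{-s,4}}\prod_{i=1}^l\norm{\psi_i}_{H^{1-s}} .
\end{equation}
Let $u,u'$ be the two solutions and $\psi=u'-u$. In the cone $\{\abs\sx<R-t\}$, $\psi$ solves the linear damped wave equation with zero data and a source in $L^1_tH^{-s}$. The propagator maps $H^{-s}$ to $H^{1-s}$, and its kernel at time $t$ is supported in $\{\abs\sx\le t\}$. So in the cone $\psi$ agrees with an element of $C_tH^{1-s}$.

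By \eqref{eq:productcont}, we can pass to the limit in the binomial formula for Hermite polynomials. In the cone this gives
\[
\wick{P'(u')}-\wick{P'(u)}=\sum_{l\ge1}\frac1{l!}\,\wick{P^{(l+1)}(u)}\,\psi^l .
\]
Let $e(t)$ be the infimum of the $H^{1-s}$ norms of extensions of $\psi(t)|_{D_{R-t}}$. This function is bounded. Duhamel's formula and \eqref{eq:productcont} give $e(t)\le\int_0^tk(t')e(t')\ud t'$ with $k\in L^1(0,R)$. Hence $e=0$.

\smallskip
(iii) Regard lattice fields as piecewise constant functions. We use two classical Gaussian facts, for fixed $L$. First, the lattice and continuum free fields can be coupled so that their Wick powers, tested against smooth functions, converge in every $L^p$ as $\eps\to0$~\cite{GRS75,GRS76}. Second, under $\mu_L^0$ the limit \eqref{eq:wickcont} holds at a geometric rate in $L^2(\mu_L^0;W^{-s,4})$~\cite{DPD,GKOT}.

The first fact and Lemma~\ref{lem:partition} show that $\mathcal V$ and $\e^{-\mathcal V}$ converge in every $L^p$. So the bounds of that lemma persist, and the lattice Gibbs measures converge to $\mu_L$. Moreover, for smooth $\zeta$,
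\begin{equation}\label{eq:replace}
\lim_{j\to\infty}\limsup_{\eps\to0}\int\bigl|\bigl\langle\wick{\phi^k}-\He_k(\eta_j*\phi;c^j),\zeta\bigr\rangle\bigr|\ud\mux=0 .
\end{equation}

Test the stationary lattice equation against $\zeta$. By \eqref{eq:duality}, Lemma~\ref{lem:gaussian}, and Lemma~\ref{lem:partition}, each drift term is bounded in every $L^p$ by $C_{p,L}\norm\zeta_{C^3}$. By Kolmogorov's criterion, the joint laws of the field, the velocity, and the noise are tight in $C([0,\infty);H^{-6})^3$. Take a subsequential limit. Its law at each time is $\mu_L$, and its noise is a cylindrical Brownian motion independent of the datum.

The mollified nonlinearities are continuous functions on $H^{-6}$. Hence \eqref{eq:replace} and stationarity allow us to pass to the limit in the time-integrated equation. The second Gaussian fact and Fubini's theorem show that the limits \eqref{eq:wickcont} exist almost surely in $L^1_{\rm loc}([0,\infty);W^{-s,4})$. Thus the limit is a solution. By (ii), two copies of it that are conditionally independent given the datum and the noise coincide. It is therefore a measurable function of the datum and the noise.

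\smallskip
(iv) Let the datum have a locally regular law. For each integer $R'$, choose $L\ge\max\{L_1,8R'\}$. Extend the restrictions to $D_{R'}$ of the datum and the noise to periodic ones, by sampling from the conditional laws under $\mu_L$ and under the periodic noise. By (i), the extended datum has a law that is absolutely continuous with respect to $\mu_L$. So (iii) provides a periodic solution almost surely.

By (ii), these solutions agree on their common cones. They therefore patch to a global solution on the plane, which is unique by (ii). The same coupling, with $R'=R+t$, shows that on $D_R$ at time $t$ the planar and periodic solutions are the same function of the datum and the noise in $D_{R+t}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AAMN} D.~Albritton, S.~Armstrong, J.-C.~Mourrat, and M.~Novack, \emph{Variational methods for the kinetic Fokker--Planck equation}, Anal. PDE \textbf{17} (2024).

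\bibitem{BDL} N.~Barashkov, G.~Di Ges\`u, and P.~Laarne, \emph{$L^2$ convergence rates for singular stochastic wave dynamics}, arXiv:2610.17815.

\bibitem{BL} N.~Barashkov and P.~Laarne, \emph{Invariance of $\phi^4$ measure under nonlinear wave and Schr\"odinger equations on the plane}, arXiv:2211.16111.

\bibitem{BK} F.~Barthe and A.~V.~Kolesnikov, \emph{Mass transport and variants of the logarithmic Sobolev inequality}, J. Geom. Anal. \textbf{18} (2008).

\bibitem{BD} R.~Bauerschmidt and B.~Dagallier, \emph{Log-Sobolev inequality for the $\varphi^4_2$ and $\varphi^4_3$ measures}, Comm. Pure Appl. Math. \textbf{77} (2024); arXiv:2202.02295.

\bibitem{BDW} R.~Bauerschmidt, B.~Dagallier, and H.~Weber, \emph{Holley--Stroock uniqueness method for the $\varphi^4_2$ dynamics}, arXiv:2504.08606.

\bibitem{Caf} L.~A.~Caffarelli, \emph{The regularity of mappings with a convex potential}, J. Amer. Math. Soc. \textbf{5} (1992).

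\bibitem{CLW} Y.~Cao, J.~Lu, and L.~Wang, \emph{On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics}, Arch. Ration. Mech. Anal. \textbf{247} (2023).

\bibitem{CE02} D.~Cordero-Erausquin, \emph{Some applications of mass transport to Gaussian-type inequalities}, Arch. Ration. Mech. Anal. \textbf{161} (2002).

\bibitem{CE17} D.~Cordero-Erausquin, \emph{Transport inequalities for log-concave measures, quantitative forms, and applications}, Canad. J. Math. \textbf{69} (2017).

\bibitem{CEF} D.~Cordero-Erausquin and A.~Figalli, \emph{Regularity of monotone transport maps between unbounded domains}, Discrete Contin. Dyn. Syst. \textbf{39} (2019).

\bibitem{DPD} G.~Da Prato and A.~Debussche, \emph{Strong solutions to the stochastic quantization equations}, Ann. Probab. \textbf{31} (2003).

\bibitem{DMS} J.~Dolbeault, C.~Mouhot, and C.~Schmeiser, \emph{Hypocoercivity for linear kinetic equations conserving mass}, Trans. Amer. Math. Soc. \textbf{367} (2015).

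\bibitem{Gross} L.~Gross, \emph{Logarithmic Sobolev inequalities}, Amer. J. Math. \textbf{97} (1975).

\bibitem{GKOT} M.~Gubinelli, H.~Koch, T.~Oh, and L.~Tolomeo, \emph{Global dynamics for the two-dimensional stochastic nonlinear wave equations}, arXiv:2005.10570.

\bibitem{GRS75} F.~Guerra, L.~Rosen, and B.~Simon, \emph{The $P(\phi)_2$ Euclidean quantum field theory as classical statistical mechanics}, Ann. of Math. \textbf{101} (1975).

\bibitem{GRS76} F.~Guerra, L.~Rosen, and B.~Simon, \emph{Boundary conditions for the $P(\phi)_2$ Euclidean field theory}, Ann. Inst. H. Poincar\'e Sect.~A \textbf{25} (1976).

\bibitem{HS} R.~Holley and D.~Stroock, \emph{Logarithmic Sobolev inequalities and stochastic Ising models}, J. Stat. Phys. \textbf{46} (1987).

\bibitem{JKO} R.~Jordan, D.~Kinderlehrer, and F.~Otto, \emph{The variational formulation of the Fokker--Planck equation}, SIAM J. Math. Anal. \textbf{29} (1998).

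\bibitem{LL} B.~Li and J.~Lu, \emph{Space-time log-Sobolev inequality and hypocoercive hypercontractivity for underdamped Langevin dynamics}, arXiv:2605.25083.

\bibitem{LLP} B.~Li and J.~Lu, \emph{Entropic hypocoercivity via the Polchinski flow: an application to the lattice sine-Gordon model}, arXiv:2610.35759.

\bibitem{LLH} B.~Li and J.~Lu, \emph{Space-time HWI inequalities and the Wasserstein current for kinetic equations}, arXiv:2611.04831.

\bibitem{Lu} J.~Lu, \emph{A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics}, arXiv:2605.01933.

\bibitem{MW} J.-C.~Mourrat and H.~Weber, \emph{Global well-posedness of the dynamic $\Phi^4$ model in the plane}, Ann. Probab. \textbf{45} (2017).

\bibitem{Nelson} E.~Nelson, \emph{A quartic interaction in two dimensions}, in Mathematical Theory of Elementary Particles, MIT Press, 1966.

\bibitem{OTWZ} T.~Oh, L.~Tolomeo, Y.~Wang, and G.~Zheng, \emph{Hyperbolic $P(\Phi)_2$-model on the plane}, arXiv:2211.03735.

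\bibitem{RSS} S.~Ryang, T.~Saito, and K.~Shigemoto, \emph{Canonical stochastic quantization}, Progr. Theoret. Phys. \textbf{73} (1985).

\bibitem{Tol21} L.~Tolomeo, \emph{Global well-posedness of the two-dimensional stochastic nonlinear wave equation on an unbounded domain}, arXiv:1912.08667.

\bibitem{Tol23} L.~Tolomeo, \emph{Ergodicity for the hyperbolic $P(\Phi)_2$-model}, arXiv:2310.02190.

\bibitem{Villani} C.~Villani, \emph{Hypocoercivity}, Mem. Amer. Math. Soc. \textbf{202} (2009).

\end{thebibliography}

\end{document}
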